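# G-semismoothness of tame integral and quantile functions under Lipschitz conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider integrals of parameterized functions that are definable in an arbitrary o-minimal structure. The domain and the weighted integrand are assumed bounded, and the density is a bounded definable function times a positive continuous one. Gaussian and lognormal laws take this form after a substitution. We prove that if the integrand, which may be discontinuous, is Lipschitz continuous in the mean, then the integral is G-semismooth. This is the form of semismoothness that Newton's method needs; it does not include directional differentiability. For convex integrands it follows that a locally Lipschitz gradient is automatically G-semismooth, in any dimension and with no nondegeneracy condition. Both statements can fail for $C^\infty$ data that are not definable. We also prove that the quantiles of a definable function that is uniformly Lipschitz in the parameter are G-semismooth.

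**Keywords:** Semismoothness – $SC^1$ function – Probability function – Quantile – O-minimal structure – Generalized Newton method

## 1. Introduction

Consider the integral function

$$F(x):=\int_\Omega f(x,s)\,d\mu(s),\qquad x\in\mathbb R^n,\quad \Omega\subset\mathbb R^d. \tag{1.1}$$

In two basic situations the integrand is discontinuous in $x$. The first is the probability function $\mu\{s:g(x,s)\le0\}$ of chance constrained programming. The second is the gradient of an integral with a nonsmooth integrand, such as

$$\nabla\int_\Omega[g(x,s)]_+\,d\mu(s)=\int_{g(x,s)>0}\nabla_xg(x,s)\,d\mu(s). \tag{1.2}$$

Integration often makes these functions Lipschitz continuous. We ask whether it also makes them suitable for the generalized Newton method.

A locally Lipschitz mapping $H$, with Clarke generalized Jacobian $\partial H$, is called *G-semismooth* at $\bar x$ if

$$\sup_{W\in\partial H(\bar x+h)}\|H(\bar x+h)-H(\bar x)-Wh\|=o(\|h\|). \tag{1.3}$$

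This is Gowda's notion of semismoothness [8]. Together with nonsingularity of $\partial H(\bar x)$, it gives superlinear convergence of Newton's method [11],[17]. Semismoothness in the sense of [13],[17] is (1.3) plus directional differentiability. A function is $LC^1$ if its gradient is locally Lipschitz, and $SC^1$ if its gradient is semismooth.

Qi, Shapiro and Ling [16] showed that $F$ inherits semismoothness from the functions $f(\cdot,s)$ under a domination condition. That argument does not apply to discontinuous integrands. For (1.2) they gave conditions for Lipschitz continuity in any dimension [16, Proposition 7]. They obtained semismoothness of (1.2) only when $\Omega$ is an interval and $g(x,\cdot)$ is affine or has simple roots [16, Theorems 4 and 5]. The obstacle was the complexity of derivative formulas for integrals over moving sets. Such formulas also require regular level sets [19], or convexity in $s$ and a Slater condition [1].

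A second approach uses tame geometry. Bolte, Daniilidis and Lewis [2] proved that a locally Lipschitz function definable in an o-minimal structure is semismooth. Integrals of globally subanalytic functions are definable in a larger o-minimal structure [6],[5], a fact applied to stochastic optimization in [3]. Hence, if the integrand and the density are globally subanalytic, local Lipschitz continuity of $F$, of $\nabla F$ or of a quantile implies its semismoothness. This is the closest earlier result known to us. It does not cover untruncated Gaussian or lognormal laws, entropy terms, irrational powers, or merely continuous densities. No such integration theorem is available for a general o-minimal structure.

Our aim is to obtain (1.3) without definability of the integral. Let the data be definable in any o-minimal structure, and let the measure and the integrand satisfy the boundedness and density assumptions (A1) and (A2) of Section 3. We prove the following.

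- If $x\mapsto f(x,\cdot)$ is locally Lipschitz as a mapping into $L^1(\mu)$, then $F$ is G-semismooth. For definable densities the remainder has an explicit bound (Theorem 2).
- If $f(\cdot,s)$ is convex, or weakly convex uniformly in $s$, then $\nabla F$ is G-semismooth as soon as $F$ is $LC^1$ (Theorem 3). For tame data and property (1.3), this settles the multidimensional case left aside in [16].
- If $g(\cdot,s)$ is Lipschitz uniformly in $s$, then every quantile of $g(x,\cdot)$ of level $\alpha\in(0,1)$ is G-semismooth in $x$ (Theorem 4). The distribution of $g(x,\cdot)$ may have atoms, gaps or an unbounded density.

We do not prove directional differentiability in this generality. In Theorems 2 and 3 it holds when the definable data are globally subanalytic; see the remark after Theorem 2.

All three results come from an approximate Euler identity, proved in Section 2. Sections 3–5 contain the three theorems and examples showing the role of the hypotheses. Section 6 gives applications.

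## 2. Differentiability properties of tame integral functions

We fix an o-minimal structure on the real field and call its sets and functions *definable*, or *tame*. By Speissegger's theorem [18], the structure remains o-minimal when $\exp$ is added. We therefore assume that $\exp$ and $\log$ are definable. We use the following standard facts [7].

- Definable sets and functions admit $C^1$ cell decompositions.
- In a definable family of subsets of $\mathbb R$, the number of connected components is bounded.
- A definable family of nonempty sets has a definable selection.
- A definable function of one variable is $C^1$ and monotone for large arguments.
- A definable set has Lebesgue measure zero if and only if its interior is empty.

If $\varphi$ and $\psi$ are definable on a half-line, $\varphi$ is bounded and $\psi(r)\to+\infty$ as $r\to+\infty$, then

$$\psi'(r)>0\ \text{ for large } r,\qquad \varphi'(r)/\psi'(r)\to0. \tag{2.1}$$

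Indeed, the quotient has a limit in $[-\infty,+\infty]$, which equals $\lim\varphi/\psi=0$ by l'Hôpital's rule.

Let $I:=(0,1)$ and let $Y\subset\mathbb R^n$ be open and definable. We call $U:Y\to\mathbb R$ a *cube integral* if $U(y)=\int_{I^m}u(y,s)\,ds$ for some bounded definable $u$. Bounded definable functions are cube integrals, and $m$ can be increased by adding dummy variables.

**Lemma 1.** *For every cube integral $U$ there are an open definable set $Y'\subset Y$, with $Y\setminus Y'$ of measure zero, and a bounded definable $C^1$ function $v$ on $Y'\times I^m$ such that*

$$U(y)=\int_{I^m}v(y,s)\,ds\quad(y\in Y'),\qquad \sup_{y\in Y'}\int_{I^m}\|\nabla_sv(y,s)\|\,ds<\infty .$$

*Moreover, $U\in W^{1,1}_{\rm loc}(Y')$, and $\nabla U(y)=\int_{I^m}\nabla_yv(y,s)\,ds$ for a.e. $y$.*

*Proof.* Take a $C^1$ cell decomposition of $Y\times I^m$ such that $u$ is $C^1$ on each cell. Let $Y'$ be the union of the open cells of the induced decomposition of $Y$. Over such a cell $Y_0$, the open cells cover each fiber up to a null set. Each of them is the image of $Y_0\times I^m$ under a mapping $(y,s)\mapsto(y,\sigma)$ given by

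$$\sigma_i=(1-s_i)\,a_i(y,\sigma_1,\dots,\sigma_{i-1})+s_i\,b_i(y,\sigma_1,\dots,\sigma_{i-1}),$$

where $0\le a_i<b_i\le1$ are the $C^1$ functions bounding the cell. The Jacobian $\prod_i(b_i-a_i)$ is $C^1$ and at most one. Let $v$ be the sum of the functions $u(y,\sigma)\prod_i(b_i-a_i)$ over these cells.

On lines parallel to a coordinate axis, $v$ has a bounded number of intervals of monotonicity. Its variation on these lines is therefore uniformly bounded. By Fubini's theorem this gives the bound on $\nabla_sv$, and shows that $\nabla_yv$ is integrable on $K\times I^m$ for compact $K\subset Y'$. The last assertion follows by integrating against test functions. □

Gradients in this section are weak gradients. For locally Lipschitz functions they agree almost everywhere with the classical ones.

The next lemma finds a direction in which several cube integrals vary slowly at once. Testing an inequality along definable curves is the method of [2]. Letting auxiliary variables move with the curve is familiar from the reparametrization argument in [15]. Here we need one direction that serves all values of the integration variable, and we obtain it by convex separation.

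**Lemma 2.** *Let $U_1,\dots,U_k$ be cube integrals on $Y$, and let $\ell_1,\ell_2$ be definable $C^1$ functions on $Y$. There is a number $r_0$ such that for a.e. $y$ with $\min_j\ell_j(y)\ge r_0$, some $\zeta\in\mathbb R^n$ satisfies*

$$\nabla\ell_j(y)^T\zeta\ge1\quad(j=1,2),\qquad |\nabla U_i(y)^T\zeta|\le1\quad(i=1,\dots,k).$$

*Proof.* Apply Lemma 1 to obtain functions $v_i$ on a common set $Y'\times I^m$. Choose $R$ with $\int(1+\|\nabla_sv_i(y,s)\|)\,ds\le R$ for all $i$ and $y$. Put

$$c_i(y,s):=\frac{R\,\nabla_yv_i(y,s)}{1+\|\nabla_sv_i(y,s)\|},\qquad K(y):={\rm conv}\{\pm c_i(y,s):\ i\le k,\ s\in I^m\}.$$

Let $J(y)$ be the segment joining $\nabla\ell_1(y)$ and $\nabla\ell_2(y)$. We claim that $J(y)\cap2K(y)=\emptyset$ whenever $y\in Y'$ and $\min_j\ell_j(y)$ is large enough.

Suppose not. By Carathéodory's theorem, for every $r$ there are $y\in Y'$ with $\min_j\ell_j(y)\ge r$, a number $\omega\in[0,1]$, points $s_l\in I^m$, indices $i_l$ and numbers $\tau_l$ with $\sum_l|\tau_l|\le1$, such that

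$$\omega\nabla\ell_1(y)+(1-\omega)\nabla\ell_2(y)=2\sum_{l=0}^n\tau_l\,c_{i_l}(y,s_l). \tag{2.2}$$

Choose all these objects as definable functions of $r$. For large $r$ they are $C^1$ and the indices are constant.

Multiply (2.2) by $y'(r)$. The left side is at least $\nu(r):=\min_j(\ell_j\circ y)'(r)$, which is positive for large $r$. For the right side, put $\varphi_l(r):=v_{i_l}(y(r),s_l(r))$. The chain rule gives

$$\nabla_yv_{i_l}^Ty'=\varphi_l'-\nabla_sv_{i_l}^Ts_l',\qquad\text{hence}\qquad |c_{i_l}^Ty'|\le R\,(|\varphi_l'|+\|s_l'\|).$$

Since $\varphi_l$ and $s_l$ are bounded, this is $o(\nu(r))$ by (2.1). The contradiction proves the claim.

The set $K(y)$ is convex and symmetric, so the origin lies in its relative interior and ${\rm cl}\,K(y)\subset2K(y)$. Thus the compact convex set $J(y)$ can be strictly separated from ${\rm cl}\,K(y)$. After scaling, we obtain $\zeta$ with $\min_j\nabla\ell_j(y)^T\zeta=1$ and $|c_i(y,s)^T\zeta|\le1$ for all $i$ and $s$. That is,

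$$|\nabla_yv_i(y,s)^T\zeta|\le R^{-1}(1+\|\nabla_sv_i(y,s)\|).$$

Integration over $s$ completes the proof. □

Lemma 2 controls absolute changes of an integral. To control changes relative to its size, we factor that size out. The next lemma does so at the cost of a logarithm, using a one-sided Steiner symmetrization. For $\eta\in I$ put

$$\lambda_D(\eta):=\big(2\log(1+1/\eta)\big)^D>1 .$$

**Lemma 3.** *Let $(E_y)_{y\in Y}$ be a definable family of subsets of $I^D$. There is a definable family $(B_{y,\eta})_{y\in Y,\eta\in I}$ of subsets of $I^{D+1}$ such that*

$${\rm vol}\,E_y=\eta\,\lambda_D(\eta)\,{\rm vol}\,B_{y,\eta}\qquad\text{whenever }{\rm vol}\,E_y\le\eta .$$

*Proof.* To compress a subset of $I^D$ in direction $i$, replace each of its fibers parallel to the $i$-th axis by the interval $(0,l)$, where $l$ is the length of the fiber. This preserves volume. It also preserves definability of a family, because the fibers consist of a bounded number of points and intervals with definable endpoints.

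The compressed set is closed under decreasing the $i$-th coordinate within $I$. A later compression in direction $j$ keeps this property, since the fibers in direction $j$ grow as the $i$-th coordinate decreases. Compressing in all directions in turn gives a definable family $E_y^*$ in which each set contains the box $\prod_i(0,\sigma_i]$ together with each of its points $\sigma$. Consequently, if ${\rm vol}\,E_y\le\eta$ and $\sigma\in E_y^*$, then

$$\prod_i\sigma_i\le\eta,\qquad \prod_i(\sigma_i+\eta)\le\prod_i\sigma_i+(2^D-1)\eta\le2^D\eta. \tag{2.3}$$

Now substitute $\sigma_i=\eta\big((1+1/\eta)^{z_i}-1\big)$. This maps $I$ onto $I$, and $d\sigma_i=(\sigma_i+\eta)\log(1+1/\eta)\,dz_i$. Hence

$${\rm vol}\,E_y=\eta\lambda_D(\eta)\int_{I^D}u\,dz,\qquad u(y,\eta,z):=\mathbf 1_{E^*_y}(\sigma)\,\frac{\prod_i(\sigma_i+\eta)}{2^D\eta}.$$

By (2.3), $0\le u\le1$ when ${\rm vol}\,E_y\le\eta$. Take $B_{y,\eta}:=\{(z,t)\in I^{D+1}:t<u(y,\eta,z)\}$. □

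Two applications of Lemma 3 lose only a power of $\log\log(1/\eta)$, while Lemma 2 gains a factor $\log(1/\eta)$. For small $\eta>0$ put

$$\theta(\eta):=\frac{(\log\log(1/\eta))^{d+2}}{\log(1/\eta)} .$$

**Theorem 1.** *Let $\Omega\subset\mathbb R^d$ be bounded and definable, and let $a_1,\dots,a_k$ be bounded definable functions on $Y\times\Omega$. Put*

$$A_i(y):=\int_\Omega a_i(y,s)\,ds,\qquad N(y):=\max_i\int_\Omega|a_i(y,s)|\,ds .$$

*There are $C,\delta_0>0$ such that for a.e. $(y,\eta)\in Y\times\mathbb R$ with $0<\|y\|<\delta_0$ and $N(y)<\eta<\delta_0$, there exist $\xi\in\mathbb R^n$ and $\beta>0$ satisfying*

$$|\nabla A_i(y)^T\xi-\beta A_i(y)|\le C\beta\,\eta\,\theta(\eta),\qquad i=1,\dots,k, \tag{2.4}$$

$$\|\xi-y\|\le\frac{C\|y\|}{\log(1/\|y\|)},\qquad |\beta-1|\le\frac{C}{\log(1/\|y\|)}\Big(\frac{\eta}{\|y\|}+\frac{\|y\|}{\eta}\Big). \tag{2.5}$$

*Proof.* Shrinking $\Omega$ and the $a_i$ by constant factors only decreases $N$. We may thus assume $\Omega\subset I^d$ and $|a_i|\le1$. Put $D:=d+1$. Then $A_i(y)$ is the difference of the volumes of the subgraphs of $[a_i]_+$ and $[-a_i]_+$. These are definable subsets of $I^D$ of volume at most $N(y)$.

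Apply Lemma 3 to each of them. If $N(y)<\eta$, the resulting sets have volume at most $\eta':=1/\lambda_D(\eta)$. Apply Lemma 3 again, with parameter $(y,\eta)$ and with $\eta'$ in place of $\eta$. We obtain cube integrals $U_i(y,\eta)$ such that

$$A_i(y)=\eta\,\Lambda(\eta)\,U_i(y,\eta)\quad\text{if }N(y)<\eta, \tag{2.6}$$

where $\Lambda(\eta):=\big(2\log(1+\lambda_D(\eta))\big)^{D+1}$. As $\eta\downarrow0$,

$$\Lambda(\eta)=O\big((\log\log(1/\eta))^{d+2}\big),\qquad \eta\Lambda'(\eta)/\Lambda(\eta)=O\big(1/\log(1/\eta)\big). \tag{2.7}$$

Sobolev functions that agree on a measurable set have equal gradients a.e. on it. By Lemma 1 we may therefore differentiate (2.6) at a.e. point where $N(y)<\eta$.

Write $t:=\|y\|$. Apply Lemma 2 in the variables $(y,\eta)$, on the set $0<t,\eta<1/3$, with

$$\ell_1:=\log\log(1/t),\qquad\ell_2:=\log\log(1/\eta).$$

As cube integrals take the $U_i$, the components of $y/t$, and $b:=\eta/(\eta+t)$. Let $-\gamma_1$ and $-\gamma_2$ be the derivatives of $\log t$ and $\log\eta$ along the resulting vector $\zeta$. Then $\gamma_1\ge\log(1/t)$ and $\gamma_2\ge\log(1/\eta)$.

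Let a dot denote the derivative along $-\zeta/\gamma_1$, let $\xi$ be the $y$-component of this vector, and put $\beta:=\gamma_2/\gamma_1$. Then $\dot t=t$ and $\dot\eta=\beta\eta$. Each of the chosen cube integrals $U$ satisfies

$$|\dot U|\le\frac1{\gamma_1}\le\min\Big\{\frac1{\log(1/t)},\ \frac{\beta}{\log(1/\eta)}\Big\}. \tag{2.8}$$

With $e:=y/t$ we have $\xi=y+t\dot e$, and also $\dot b=b(1-b)(\beta-1)$. Together with (2.8), these identities give (2.5). Finally, (2.6) gives

$$\nabla A_i^T\xi=\beta\Big(1+\frac{\eta\Lambda'}{\Lambda}\Big)A_i+\eta\Lambda\dot U_i .$$

Since $|A_i|<\eta$, estimate (2.4) follows from (2.7) and (2.8). □

Thus, along a nearly radial direction, all the $A_i$ nearly satisfy Euler's identity for homogeneous functions, with a common degree $\beta$.

## 3. Semismoothness properties of tame integral functions

We return to (1.1) and make the following assumptions.

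**(A1)** The set $\Omega\subset\mathbb R^d$ is bounded and definable, and $d\mu(s)=p(s)w(s)\,ds$. Here $w\ge0$ is bounded and definable, and $p$ is positive and continuous on ${\rm cl}\,\Omega$.

**(A2)** The set $X\subset\mathbb R^n$ is open, $f:X\times\Omega\to\mathbb R$ is definable, and $wf$ is bounded.

The factor $p$ need not be definable. Our results are local, so $X$ may be taken to be a small ball. For a Gaussian law on $\mathbb R^d$, the substitution $s=u/(1-\|u\|)$, $\|u\|<1$, gives (A1) with $p\equiv1$. It also gives (A2) if $f$ is definable and $|f(x,s)|\le Ce^{C\|s\|}$. Lognormal vectors are covered by writing them as exponentials of Gaussian ones.

For a real-valued locally Lipschitz function $H$, the set $\partial H(x)$ is the convex hull of the limits of gradients along sequences avoiding any prescribed null set [4, Theorem 2.5.1]. It therefore suffices to prove (1.3) with $W=\nabla H(\bar x+h)^T$ for a.e. $h$. A mapping is G-semismooth if its components are.

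**Theorem 2.** *Suppose that* (A1) *and* (A2) *hold, and let $\bar x\in X$.*

(a) *If there is $L>0$ such that*

$$\int_\Omega|f(x^1,s)-f(x^2,s)|\,d\mu(s)\le L\|x^1-x^2\| \tag{3.1}$$

*for all $x^1,x^2$ near $\bar x$, then $F$ is G-semismooth at $\bar x$.*

(b) *If $p\equiv1$, it suffices that $F$ be Lipschitz near $\bar x$ and that* (3.1) *hold for $x^1$ near $x^2=\bar x$. In that case*

$$\sup_{W\in\partial F(\bar x+h)}|F(\bar x+h)-F(\bar x)-Wh|=O\big(\|h\|\,\theta(\|h\|)\big). \tag{3.2}$$

*Proof.* Let $\bar x=0$. We begin with (b). Apply Theorem 1 to $a(x,s):=(f(x,s)-f(0,s))w(s)$. Then $A=F-F(0)$ and $N(x)\le L\|x\|$. By Fubini's theorem, for a.e. small $x$ the conclusion of Theorem 1 holds with some $\eta\in(L\|x\|,2L\|x\|)$. By (2.5), $\beta=1+O(1/\log(1/\|x\|))$. Write

$$\nabla F(x)^Tx-A(x)=\nabla F(x)^T(x-\xi)+\big(\nabla A(x)^T\xi-\beta A(x)\big)+(\beta-1)A(x).$$

Since $\nabla F$ is bounded, (2.4) and (2.5) show that each term is $O(\|x\|\theta(\|x\|))$. This proves (3.2).

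For (a), put $L':=L/\min p$. Condition (3.1) holds for the measure $w\,ds$ with constant $L'$. For a polynomial $\pi$, part (b) therefore applies to

$$F_\pi(x):=\int_\Omega f(x,s)\pi(s)w(s)\,ds .$$

Given $\varepsilon>0$, choose $\pi$ with $|p-\pi|\le\varepsilon$ on ${\rm cl}\,\Omega$. Then $F-F_\pi$ has Lipschitz constant at most $L'\varepsilon$ near $0$. The left side of (1.3) for $F$ is thus at most $2L'\varepsilon\|h\|+o(\|h\|)$. Since $\varepsilon$ is arbitrary, (a) follows. □

*Remark.* If $f$ and $w$ are globally subanalytic, then $F_\pi$ is definable in an o-minimal structure [6],[5], and hence directionally differentiable. This property passes to limits in the Lipschitz seminorm. In this case the function $F$ in (a) is semismooth in the sense of [13],[17], for every $p$ allowed by (A1).

The power of $\log(1/\|h\|)$ in (3.2) cannot be improved. For the definable function $F(x)=|x|/\log\log(1/|x|)$, the remainder at $0$ equals

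$$\frac{|h|}{\log(1/|h|)\,(\log\log(1/|h|))^2}.$$

**Corollary 1.** *Suppose that* (A1) *holds.*

(i) *If $(S_x)_{x\in X}$ is a definable family of subsets of $\Omega$ with $\mu(S_{x^1}\triangle S_{x^2})\le L\|x^1-x^2\|$ on an open set $X$, then $x\mapsto\mu(S_x)$ is G-semismooth on $X$.*

(ii) *If $T:\Omega\to\mathbb R^n$ is definable, then its distribution function $x\mapsto\mu\{T\le x\}$ is G-semismooth at every point near which it is Lipschitz.*

*Proof.* Part (i) is Theorem 2(a) for an indicator function. For (ii), let $x^+$ and $x^-$ be the componentwise maximum and minimum of $x^1$ and $x^2$. The symmetric difference of $\{T\le x^1\}$ and $\{T\le x^2\}$ has measure at most $\mu\{T\le x^+\}-\mu\{T\le x^-\}$. Hence (i) applies locally. □

In Theorem 2(a), condition (3.1) cannot be replaced by Lipschitz continuity of $F$, even for smooth $p$. Let $\Omega=I$, $\omega(s):=e^{-1/s}\sin(1/s)$ and $p:=1+c\,\omega'$, with $c>0$ small. For $x$ near $0$ put $\varphi(x):=1/\log(1/|x|)$, $\varphi(0):=0$, and

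$$f(x,s):=\mathbf 1_{\{s<\varphi(x)\}}-\varphi(x)/\mu(\Omega).$$

Then $F(x)=c|x|\sin\log(1/|x|)$. This function is Lipschitz and violates (1.3) at $0$.

## 4. $SC^1$ properties of tame integral functions

The last example depends on cancellation inside the integral. For gradients of convex integrands, Lipschitz continuity cannot be produced by such cancellation.

**Theorem 3.** *Suppose that* (A1) *and* (A2) *hold, that $X$ is convex, and that for some $\kappa\ge0$ the function $f(\cdot,s)+\frac\kappa2\|\cdot\|^2$ is convex for every $s\in\Omega$. If $F$ is $LC^1$ on $X$, then $\nabla F$ is G-semismooth on $X$. If $p\equiv1$, the remainder in* (1.3) *for $\nabla F$ is $O(\|h\|\theta(\|h\|))$.*

*Proof.* We may assume that $X$ is a ball and, after adding the quadratic term to $f$, that $\kappa=0$. Let $G(x,s)$ be the subgradient of least norm of $f(\cdot,s)$ at $x$. The mapping $G$ is definable. The convex functions $w(s)f(\cdot,s)$ are uniformly bounded, so $wG$ is bounded for $x$ in any smaller ball. The integral of $G(x,\cdot)$ is a subgradient of $F$, whence

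$$\nabla F(x)=\int_\Omega G(x,s)\,d\mu(s).$$

By Theorem 2 it remains to verify (3.1) for $G$.

Work near a given point, where $\nabla F$ has Lipschitz constant $L$. Let $r:=\|x^1-x^2\|>0$ and $R:=2\sqrt n\,r$. For fixed $s$, consider the nonnegative convex function

$$\psi(x):=f(x,s)-f(x^1,s)-G(x^1,s)^T(x-x^1)$$

and the second differences in the coordinate directions,

$$\Delta_i(s):=f(x^1+Re_i,s)+f(x^1-Re_i,s)-2f(x^1,s).$$

We have $\Delta_i(s)=\psi(x^1+Re_i)+\psi(x^1-Re_i)$. Hence $\psi\le\sum_i\Delta_i(s)$ on the convex hull of the points $x^1\pm Re_i$. This hull contains the closed ball of radius $2r$ about $x^1$.

The vector $v:=G(x^2,s)-G(x^1,s)$ is a subgradient of $\psi$ at $x^2$. If $v\ne0$, it follows that

$$r\|v\|\le\psi\big(x^2+rv/\|v\|\big)\le\sum_i\Delta_i(s).$$

The integral of $\Delta_i$ is a second difference of $F$, so it is at most $LR^2$. Therefore

$$\int_\Omega\|G(x^2,s)-G(x^1,s)\|\,d\mu(s)\le\frac{nLR^2}{r}=4n^2L\,\|x^1-x^2\|.\qquad\square$$

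G-semismoothness includes local Lipschitz continuity, so the $LC^1$ condition is also necessary. If $f$ and $w$ are globally subanalytic, the remark after Theorem 2 shows that $F$ is $SC^1$ in the classical sense.

**Corollary 2.** *Let $X$ be open and convex, and let $g_1,\dots,g_m$ be definable on $X\times\Omega$, with gradients in $x$ that are Lipschitz in $x$ uniformly in $s$. Suppose that* (A1) *and* (A2) *hold for $f:=\max_jg_j$. If $F$ is $LC^1$, then $\nabla F$ is G-semismooth.*

*Proof.* If $\kappa$ is a common Lipschitz constant of the gradients, each $g_j(\cdot,s)+\frac\kappa2\|\cdot\|^2$ is convex, and so is their maximum. □

This applies to $f=[g]_+$. For such data, the sufficient conditions for the $LC^1$ property in [16, Proposition 7] already imply that (1.2) is G-semismooth. The dimension $d$ is arbitrary, and no regularity of the zero set of $g(x,\cdot)$ is needed.

We now show that definability cannot be replaced by smoothness. Let $\chi:\mathbb R\to[0,1]$ be a $C^\infty$ function of period 5, with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,4]$. Put

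$$\varphi(u):=u^{-1/2}+\frac{\chi(\log_2u)}{u},\qquad\rho(\sigma):=\int_0^\sigma e^{-\varphi(u)}du .$$

Extended by zero to $\sigma\le0$, the function $\rho$ is $C^\infty$. Let

$$F(x):=\int_{I^3}[x-s_1s_2-\rho(s_3)]_+\,ds,\qquad H(x):=F'(x)={\rm vol}\{s\in I^3:s_1s_2+\rho(s_3)<x\}.$$

**Proposition 1.** *The function $H$ is Lipschitz, but it is not G-semismooth at $0$.*

*Proof.* The product $s_1s_2$ has density $\log(1/u)$ on $I$. Hence $H$ is absolutely continuous, and for a.e. $x=\rho(\sigma)$ with $0<\sigma\le1$,

$$H'(x)=\int_0^\sigma\log\frac1{\rho(\sigma)-\rho(u)}\,du. \tag{4.1}$$

Since $\varphi\le4/\sigma$ on $[\sigma/2,\sigma]$, we have $\rho(\sigma)-\rho(u)\ge\frac12(\sigma-u)e^{-4/\sigma}$. Thus (4.1) is at most $4+\int_0^1\log(2/u)\,du$. The same bound holds for $x>\rho(1)$, because the density of $s_1s_2$ decreases. Also $H=0$ for $x\le0$. So $H$ is Lipschitz.

Now let $\log_2\sigma\in[3-5j,4-5j]$, with $j$ a large integer, and let $x=\rho(\sigma)$. Then $\varphi\ge1/\sigma$ on $[\sigma/2,\sigma]$, so (4.1) is at least $1/2$. On the other hand, $\varphi(u)=u^{-1/2}$ on $[2^{-5j},2^{1-5j}]$, which gives $x\ge\frac\sigma{16}e^{-4/\sqrt\sigma}$. Consequently

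$$H(x)\le{\rm vol}\{s\in I^3:s_3<\sigma,\ s_1s_2<x\}=\sigma x\log(e/x)=O(\sqrt\sigma)\,x .$$

Hence $|H(x)-xH'(x)|\ge x/4$ on sets of positive measure that accumulate at $0$. □

Since $H$ is a distribution function, the same example shows that Corollary 1 needs definability.

## 5. Quantile functions

Let $\mu$ be a probability measure, let $\alpha\in(0,1)$, and put

$$q(x):=\min\big\{z:\ \mu\{s:g(x,s)\le z\}\ge\alpha\big\}.$$

Differentiability results for $q$ usually assume that $g(x,\cdot)$ has a continuous positive density near $q(x)$; see, e.g., [9]. We make no such assumption. The probability function may then be discontinuous, so Theorem 2 does not apply to it. Instead we use Theorem 1 with an unknown degree $\beta$.

We also use the following theorem on Hausdorff limits; see [12]. If a sequence from a bounded definable family of nonempty compact sets of dimension at most $k$ converges in the Hausdorff metric, then its limit is definable and has dimension at most $k$.

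**Lemma 4.** *Every sequence $S_k$ of nonempty members of a definable family of subsets of a bounded set $\Omega\subset\mathbb R^d$ has a subsequence that converges in Lebesgue measure to a definable set.*

*Proof.* Pass to a subsequence along which the closures and the boundaries of $S_k$ have Hausdorff limits $\bar S$ and $E$. Both limits are definable, and $\dim E<d$. If $s\notin E$, some ball about $s$ misses the boundary of $S_k$ for all large $k$. It is then contained in $S_k$ or disjoint from it. Hence $\mathbf 1_{S_k}(s)\to\mathbf 1_{\bar S}(s)$ outside the null set $E$. □

**Theorem 4.** *Let $\mu$ be a probability measure satisfying* (A1), *and let $X$ be open. Suppose that $g:X\times\Omega\to\mathbb R$ is definable and that $g(\cdot,s)$ has Lipschitz constant $L$ for every $s$. Then $q$ has Lipschitz constant $L$ and is G-semismooth on $X$.*

*Proof.* The Lipschitz property follows from the definition of $q$. For $y=(x,z)$ write

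$$S(y):=\{s\in\Omega:g(x,s)\le z\},\qquad P(y):=\mu(S(y)).$$

*Step 1: a reduction.* Add a parameter $x_0\in\mathbb R$ and an independent variable $s_0$, uniform on $I$, and replace $g$ by $g+x_0s_0$. The hypotheses are preserved, with a new constant that we again call $L$. The original quantile is the restriction of the new one to $x_0=0$. By Clarke's chain rule, it suffices to treat the new one.

For $x_0\neq0$, the new random variable has a density bounded by $1/|x_0|$. We may thus assume that on an open set $X_0\subset X$ of full measure, $g(x,\cdot)$ has a density that is bounded locally uniformly in $x$. In particular, $P(x,q(x))=\alpha$ on $X_0$.

If $\|y'-y\|=\tau$, then both $S(y)$ and $S(y')$ lie between $S(x,z-(L+1)\tau)$ and $S(x,z+(L+1)\tau)$. Hence $y\mapsto\mathbf 1_{S(y)}\in L^1(\mu)$ is locally Lipschitz on $X_0\times\mathbb R$. For every bounded measurable $c$, the same inclusions show that $P_c(y):=\int_{S(y)}c\,d\mu$ satisfies

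$$\|\nabla P_c\|\le M\,\sup|c|\ \partial_zP\quad\text{a.e. on }X_0\times\mathbb R,\qquad M:=2(L+1). \tag{5.1}$$

*Step 2: a reference set.* Suppose that $q$ is not G-semismooth at $\bar x$. After translations, $\bar x=0$ and $q(0)=0$. For some $\varepsilon>0$, the set

$$B:=\{x\in X_0:\ \nabla q(x)\text{ exists and }|q(x)-\nabla q(x)^Tx|>\varepsilon\|x\|\}$$

meets every neighborhood of $0$ in positive measure. Choose density points $x_k\in B$ with $x_k\to0$, and put $y_k:=(x_k,q(x_k))$. By Lemma 4, we may assume that $\mu(S(y_k)\triangle\bar S)\to0$ for a definable set $\bar S\subset\Omega$. Then $\mu(\bar S)=\alpha$.

Let $q_0(x)$ be the $\mu$-essential supremum of $g(x,\cdot)$ over $\bar S$. It is the infimum of those $z$ for which $\{s\in\bar S:w(s)>0,\ g(x,s)>z\}$ has empty interior. Thus $q_0$ is definable, and it is either Lipschitz or identically $+\infty$. If $S(x,q(x))=\bar S$ up to a $\mu$-null set, then $q_0(x)\le q(x)$ and $P(x,q_0(x))\ge\alpha$, so $q(x)=q_0(x)$.

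The set $B\cap\{q=q_0\}$ has measure zero near $0$. This is clear if $\{q=q_0\}$ does not accumulate at $0$. Otherwise $q_0(0)=0$, the function $q_0$ is semismooth by [2], and $\nabla q=\nabla q_0$ a.e. on $\{q=q_0\}$.

We can therefore move each $x_k$, for large $k$, to an arbitrarily close point of $B\setminus\{q=q_0\}$. By the continuity established in Step 1, we may arrange that $x_k\to0$ and

$$0<\mu(S(y_k)\triangle\bar S)\to0. \tag{5.2}$$

*Step 3: the Euler identity.* Fix $\delta\in(0,\frac12)$ with $14M^2\delta\le\varepsilon$, and a polynomial $\pi$ with $|\pi/p-1|\le\delta$ on $\Omega$. Apply Theorem 1 to

$$a_1(y,s):=\big(\mathbf 1_{S(y)}(s)-\mathbf 1_{\bar S}(s)\big)\pi(s)w(s),\qquad a_2:=|a_1| .$$

Then $N=A_2$. Up to additive constants, $A_i=P_{c_i}$, where $c_1:=\pi/p$ and $c_2:=(1-2\cdot\mathbf 1_{\bar S})c_1$. By (5.2), $0<A_2(y_k)\to0$. Since $\mu(S(y_k))=\mu(\bar S)$,

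$$|A_1(y_k)|\le\delta\,\mu(S(y_k)\triangle\bar S)<2\delta A_2(y_k).$$

Fix a large $k$. By continuity, $|A_1|<2\delta A_2$ near $y_k$. For a.e. $y$ near $y_k$, Theorem 1 applies with some $\eta\in(A_2(y),2A_2(y))$. If $k$ is large enough, it gives $\xi$ and $\beta>0$ with

$$\|\xi-y\|\le\delta\|y\|,\qquad|\nabla A_i^T\xi-\beta A_i|\le\delta\beta A_2\quad(i=1,2).$$

We eliminate $\beta$ and then use (5.1), together with $|c_2|\le2$ and $\|\xi\|\le2\|y\|$:

$$|\nabla A_1^T\xi|\le3\delta\beta A_2\le6\delta\,\nabla A_2^T\xi\le24\,\delta M\|y\|\,\partial_zP .$$

Applying (5.1) with $c=1-c_1$ and with $c=1$ gives

$$|(\nabla P-\nabla A_1)^T\xi|\le2\delta M\|y\|\,\partial_zP,\qquad|\nabla P^T(y-\xi)|\le\delta M\|y\|\,\partial_zP .$$

Hence $|\nabla P^Ty|\le27\delta M\|y\|\partial_zP$. Also $\|y_k\|\le\frac M2\|x_k\|$. After shrinking the neighborhood of $y_k$ and using (5.1) once more, we obtain

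$$|\nabla P(y)^Ty_k|\le28\,\delta M\|y_k\|\,\partial_zP(y)\le\varepsilon\|x_k\|\,\partial_zP(y)\quad\text{for a.e. }y\text{ near }y_k. \tag{5.3}$$

*Step 4: conclusion.* By (5.3), the Lipschitz function $P$ is nondecreasing near $y_k$ in both directions $\pm y_k+(0,\varepsilon\|x_k\|)$. Since $P(y_k)=\alpha$, for small $\tau>0$ we get

$$q(x_k\pm\tau x_k)\le q(x_k)+\tau\big(\pm q(x_k)+\varepsilon\|x_k\|\big).$$

Letting $\tau\downarrow0$ gives $|\nabla q(x_k)^Tx_k-q(x_k)|\le\varepsilon\|x_k\|$. This contradicts $x_k\in B$. □

## 6. Applications

### 6.1. Stochastic programs with recourse

In a two-stage convex stochastic program, $f(x,s)$ is the first-stage cost plus the optimal value of the second stage. Partial minimization preserves definability. Thus $f$ is definable for linear, quadratic, semidefinite, power cone and exponential cone recourse with definable coefficients. Consider the generalized Newton method

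$$x^{k+1}=x^k-W_k^{-1}\nabla F(x^k),\qquad W_k\in\partial(\nabla F)(x^k). \tag{6.1}$$

**Corollary 3.** *Under the assumptions of Theorem 3, let $F$ be $LC^1$, let $\nabla F(x^*)=0$, and let all matrices in $\partial(\nabla F)(x^*)$ be nonsingular. Then* (6.1) *converges Q-superlinearly to $x^*$ from every sufficiently close starting point. If $p\equiv1$, then*

$$\|x^{k+1}-x^*\|\le C\,\|x^k-x^*\|\,\theta(\|x^k-x^*\|).$$

*Proof.* We use the standard argument of [11],[17]. By upper semicontinuity of the generalized Jacobian, the matrices $W_k^{-1}$ are bounded near $x^*$. Moreover,

$$x^{k+1}-x^*=-W_k^{-1}\big(\nabla F(x^k)-\nabla F(x^*)-W_k(x^k-x^*)\big).$$

Theorem 3 bounds the expression in parentheses. □

Once the $LC^1$ property is known, the second stage needs no further constraint qualification, strict complementarity or uniqueness assumption.

### 6.2. Semi-discrete optimal transport

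Let $b_1,\dots,b_n\in\mathbb R^d$ be distinct, let $\mu$ satisfy (A1), and put

$$F(x):=\int_\Omega\max_j\{b_j^Ts+x_j\}\,d\mu(s).$$

The $j$-th component of $\nabla F$ is the mass of the cell on which the $j$-th term is largest. Prescribing these masses is the semi-discrete transport problem with quadratic cost. The analysis of Newton's method in [10] uses a Hölder continuous density on a convex domain to show that $F$ is twice differentiable where the cells have positive mass.

Under (A1), the domain may be nonconvex and the density may jump, so $F$ need not be twice differentiable. However, a change $h$ in $x$ translates each cell wall by $O(\|h\|)$. Since $\Omega$ and the density are bounded, $\nabla F$ is Lipschitz. By Theorem 3 it is G-semismooth. After fixing $x_n=0$ and subtracting the linear term given by the prescribed masses, Corollary 3 applies at every solution where the generalized Jacobian is nonsingular.

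### 6.3. Chance constraints

The joint chance constraint

$$\mu\{s:g_j(x,s)\le0,\ j=1,\dots,m\}\ge\alpha$$

is equivalent to $q(x)\le0$, where $q$ is the $\alpha$-quantile of $\max_jg_j$. Suppose that $\mu$ is a probability measure satisfying (A1), and that the $g_j$ are definable and Lipschitz in $x$ uniformly in $s$. By Theorem 4, $q$ is G-semismooth everywhere, even where the probability function is discontinuous. In particular, $q$ is generalized differentiable in the sense of Norkin [14], with Clarke's gradient as its generalized gradient. The proof of Corollary 3 also gives local superlinear convergence of Newton's method for square systems of such quantile equations, at solutions with a nonsingular generalized Jacobian.
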